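# Minimax Estimation in Multivariate Response Regression with Hidden Variables and Arbitrarily Correlated Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the regression $Y=\Psi^\top X+B^\top Z+E$ with $p$ features and $K$ hidden variables, Bing, Ning and Xu estimate the partial direct effect $\Theta=\Psi P_B^\perp$ by reading the row space of $B$ off the residual covariance. This needs errors that are uncorrelated, or nearly so, and it treats the dense association between $X$ and $Z$ as a nuisance. We ask what remains possible when the error covariance is unknown and arbitrary. The dense association then becomes the source of identification. When its strength is of constant order, we determine the minimax rate for every spectrum of the projected errors $P_B^\perp E$. The rate is the oracle rate with known $B$, plus $K$ times the average of the $K\vee\lceil n^2/p\rceil$ largest eigenvalues. A polynomial-time estimator attains it without knowing the error covariance, its spectrum, or the covariance of the features. For finitely many pervasive hidden variables and very sparse $\Psi$, consistency under all error correlations is possible exactly when $n\gg\sqrt p$.

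## 1 Introduction

When many responses are regressed on many features, unmeasured variables may drive part of the association. Bing, Ning and Xu [3], hereafter BNX, study this problem through the model
$$Y=\Psi^\top X+B^\top Z+E. \tag{1.1}$$
One observes $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^m$. The hidden vector $Z\in\mathbb R^K$ may depend on $X$ in any way, the error $E$ is independent of $(X,Z)$, and all variables are centered. The matrix $B$ has rank $K<m$, and $\Psi$ has at most $s$ nonzero rows. The target is the *partial direct effect*
$$\Theta=\Psi P^\perp,$$
where $P=P_B$ projects onto the row space of $B$ and $P^\perp=I_m-P$.

Write $\Sigma=\mathrm{Cov}(X)\succ0$, $\Sigma_{XZ}=\mathrm{Cov}(X,Z)$, $A=\Sigma^{-1}\Sigma_{XZ}$ and $W=Z-A^\top X$. The population regression of $Y$ on $X$ has coefficient matrix and residual covariance
$$F=\Psi+L\quad(L=AB),\qquad \Sigma_\varepsilon=B^\top\Sigma_WB+\Sigma_E. \tag{1.2}$$
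BNX take $\Sigma_E$ diagonal and recover $P$ from $\Sigma_\varepsilon$. Two common situations fall outside this assumption.

*1. Shared technical noise.* Genomic measurements contain artifacts that affect many responses but are unrelated to $X$. These can be as strong as the confounders, or stronger.

*2. A few related traits.* When $m$ is small, any correlation between the errors can move the eigenvectors of $\Sigma_\varepsilon$ by an amount that does not vanish with $n$.

One could count the correlated part of $E$ as further hidden variables, but this changes the target. Each added variable removes another direction from $\Psi$, and a generic $\Sigma_E$ requires almost $m$ of them. We therefore keep the target and ask: **how well can $\Theta$ be estimated when $\Sigma_E$ is unknown and has no structure?**

### 1.1 Our contributions

**Identifiability.** Proposition 1 shows that $F$ alone determines $\Theta$ when the confounding is spread over enough features. This holds for every $m>K$, with no condition on $\Sigma_E$ or $\Sigma_W$.

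**Estimation of $\Theta$.** The HIVE algorithm of BNX keeps $K$ principal components of the residuals. We keep on the order of $n^2/p$ of them, and use the features to find the $K$ confounded directions in their span. This step alternates with sparse regression on the projected responses.

**Statistical guarantees.** Let $\tau_1\ge\tau_2\ge\cdots$ bound the eigenvalues of $\mathrm{Cov}(P^\perp E)$. For confounding of constant strength, Theorems 2 and 3 show that the minimax squared Frobenius error is of order
$$\frac sn\Big\{\sum_i\tau_i+\tau_1\log\frac{ep}{s}\Big\}+K\,\frac{\tau_1+\cdots+\tau_N}{N},\qquad N=K\vee\Big\lceil\frac{n^2}{p}\Big\rceil. \tag{1.3}$$
The first term is the rate when $B$ is known. The second is the price of having to learn $P$. The bounds are non-asymptotic, and $p,m,s,K$ may all grow with $n$.

### 1.2 Related literature

The closest result on correlated errors is due to Bing, Cheng, Feng and Ning [2]. They identify $P$ in the limit $m\to\infty$ when $\|\Sigma_E\|=o(m)$, or when $\Sigma_E$ is sparse, and their rates assume that $\|\Sigma_E\|$ is bounded. Surrogate variable methods [17, 22] and their extensions to generalized linear models [6, 15] also take the loadings from the residuals.

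Using inactive features for identification is an idea from the literature on invalid instruments [12, 18] and null treatments [19]. Proposition 1 is a simple multivariate version of the counting argument in [12]. In applied work, genomic structural equation models [7] learn loadings from polygenic effects in the same spirit.

For $m=2$, $K=1$ and known $\Psi$, estimating $P$ is a problem with many weak instruments. There the scale $\sqrt p$ is known [4, 20], and estimators for $p>n$ exist [8]. The same scale governs the detection of dense signals and the estimation of their strength [5, 10, 14]. Our cross-moment statistic uses the split-sample device of [1]. What we believe to be new is the dependence on the whole error spectrum in (1.3), its optimality, and its attainment alongside unknown sparse direct effects.

### 1.3 Outline

Section 2 treats identifiability and defines the estimator. Section 3 gives the upper and lower bounds, and Section 4 discusses their limits. All proofs are in the Appendix.

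### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_0$ for the number of nonzero entries. The $k$th largest eigenvalue and singular value are $\lambda_k$ and $\sigma_k$. The rows of $M$ indexed by $I$ form $M_{I\cdot}$. Bold letters denote data matrices. Positive constants $c,C$ depend only on the number $\kappa$ in Assumption 1 and may change from line to line.

## 2 Identifiability and estimation under correlated noise

### 2.1 Identifiability of $\Theta$

**Proposition 1.** *Consider model (1.1) with $\Sigma_E$ unrestricted.*

1. *Suppose $\|Av\|_0>2s$ for every $v\ne0$. Then $\ker B=\{w:\|Fw\|_0\le s\}$. Every representation of the law of $(X,Y)$ with the same $K$ and $s$ has the same $P$ and $\Theta$.*
2. *Suppose $\|Av\|_0\le2s$ for some $v\ne0$. For any $B$, $\Sigma_W\succ0$ and $\Sigma_E\succ0$, there is a $\Psi$ for which the Gaussian model has a second representation with the same $K$ and $s$ and a different $\Theta$.*

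Part 1 allows $\Sigma_W=0$. This does not contradict the necessity of $\mathrm{rank}(\Sigma_W)=K$ in Proposition 3 of BNX, which does not impose sparsity.

### 2.2 Estimation of $\Theta$

Proposition 1 cannot be used by plugging in an estimate of $F$, because $L$ cannot be estimated when $p\gg n$. However, we need only its row space. Our procedure takes as inputs $K$, $s$ and the numbers $\kappa,\Lambda,\rho$ of Assumption 1 below. It takes no input describing the errors.

#### 2.2.1 The sparse fit

Reserve $n_0=\lceil n/2\rceil$ observations $(\mathbf X,\mathbf Y)$. For a response matrix $\mathbf Y'$ on these observations, let $\mathsf{HT}(\mathbf Y')$ be the result of $\lceil C\log n\rceil$ iterations of
$$M\leftarrow\mathcal H\Big\{M+\frac{1}{2\kappa n_0}\mathbf X^\top(\mathbf Y'-\mathbf XM)\Big\},$$
started at $M=0$. Here $\mathcal H$ keeps the $\bar s=\lceil(1+64\kappa^4)s\rceil$ rows of largest norm and sets the others to zero. This is the row version of iterative hard thresholding with relaxed sparsity [11]. We use it in place of the group lasso because it needs no noise level.

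#### 2.2.2 Estimation of $P$

Suppose for a moment that $\Psi$ is known, and put $R=Y-\Psi^\top X$ and $\Gamma=\mathrm{Cov}(R)$. There are two sources of information on $B$.

First, $B^\top\Sigma_ZB\preceq\Gamma$, whatever $\Sigma_E$ is. Hence $B$ has little weight on the trailing eigenvectors of $\Gamma$.

Second, $G=\mathrm{Cov}(X,R)=\Sigma_{XZ}B$ has the same row space as $B$. The matrix $G^\top G$ can be estimated without bias from two independent blocks of data.

Algorithm 1 uses the first fact to reduce the dimension, and the second to locate $B$ in the reduced space.

> **Algorithm 1.** *Input:* a matrix $\widehat\Psi$, five blocks of $n'$ observations, and an integer $\ell\ge0$.
>
> 1. Put $R=Y-\widehat\Psi^\top X$. Let $\widehat\Gamma$ be the average of $RR^\top$ on block 1, and $\widehat G_b$ the average of $XR^\top$ on block $b=2,\dots,5$.
> 2. If $\ell<K$, return the projection onto the top $K$ eigenvectors of $\widehat\Gamma$.
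> 3. Otherwise let $\Pi$ project onto the top $(2\ell)\wedge m$ eigenvectors of $\widehat\Gamma$, and put $J=\Pi(\widehat\Gamma+\Lambda I)^{-1/2}$.
> 4. Let $O\in\mathbb R^{m\times K}$ hold the top $K$ right singular vectors of $J\widehat G_2^\top\widehat G_3J$.
> 5. Return the projection onto a $K$-dimensional space containing the columns of $\widehat U=\Pi\widehat G_4^\top\widehat G_5JO$.

#### 2.2.3 The full procedure

An error in $\widehat\Psi$ disturbs Algorithm 1, and an error in $\widehat P$ leaves confounding in the sparse fit. Alternating the two steps contracts both errors. Let $T=\lceil(\kappa+1)\log_2n\rceil$ and, for a small constant $c_1$ depending only on $\kappa$,
$$n_t=\Big\lfloor\frac{n}{20t^2}\Big\rfloor,\qquad \ell_t=\Big\lfloor\frac{c_1}{100t^2}\cdot\frac{n_t^2\rho^2}{p+n_t\rho}\Big\rfloor.$$
Since $5\sum_tn_t<0.42n$, the unreserved observations supply fresh blocks for every round.

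> **Algorithm 2.**
>
> 1. Put $\widehat\Psi=\widehat\Psi_0=\mathsf{HT}(\mathbf Y)$.
> 2. For $t=T,T-1,\dots,1$, obtain $\widehat P_t$ from Algorithm 1 with $\ell=\ell_t$ and five fresh blocks of size $n_t$. Then set $\widehat\Psi=\widehat\Psi_0\widehat P_t+\mathsf{HT}(\mathbf Y\widehat P_t^\perp)$.
> 3. Return $\widehat P=\widehat P_1$ and $\widehat\Theta=\mathsf{HT}(\mathbf Y\widehat P^\perp)$.

## 3 Statistical guarantees

Fix $\kappa\ge4$, $\Lambda>0$, $\rho\in(0,1]$ and $1\le K\le s\le p$. Fix also a sequence $\tau_1\ge\tau_2\ge\cdots\ge0$ with $\tau_i=0$ for $i>m-K$. Let $c_0$ be a sufficiently small constant depending only on $\kappa$.

**Assumption 1.**

- **(a)** Every linear combination $\xi$ of the coordinates of $(X,Z,E)$ satisfies $\mathbb Ee^\xi\le e^{\kappa\mathrm{Var}(\xi)/2}$. The eigenvalues of $\Sigma$ and $\Sigma_Z$ lie in $[1/\kappa,\kappa]$.
- **(b)** $\Psi$ has at most $s$ nonzero rows, and $\|\Psi\|^2\le\kappa\Lambda$.
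- **(c)** $\|B\|^2\le\kappa\Lambda$ and $B(\Sigma_E+\Lambda I)^{-1}B^\top\succeq\kappa^{-1}I_K$.
- **(d)** The eigenvalues of $\Sigma_{XZ}^\top\Sigma_{XZ}$ lie in $[\rho/\kappa,\kappa\rho]$, and $\|(\Sigma_{XZ})_{I\cdot}\|_F^2\le c_0\rho$ whenever $|I|\le s$.
- **(e)** $\lambda_i(P^\perp\Sigma_EP^\perp)\le\tau_i$ for all $i$.

Thus $\Lambda$ measures the effect of $Z$ on $Y$, and $\rho$ measures its association with $X$. Section 3.3 discusses these conditions. Define
$$V=\sum_i\tau_i,\qquad \bar\tau(k)=\frac1k\sum_{i\le k}\tau_i,\qquad N=K\vee\Big\lceil\frac{n^2\rho^2}{p}\Big\rceil,$$
$$r_{\rm or}=\frac sn\Big\{V+\tau_1\log\frac{ep}s\Big\},\qquad r_{\rm sub}=K\bar\tau(N).$$
For white noise, $r_{\rm or}$ is the usual rate under row sparsity [16].

### 3.1 Upper and lower bounds

**Theorem 2.** *Let Assumption 1 hold and put $r=r_{\rm or}/\rho+r_{\rm sub}$. Suppose that*
$$s(K+\log p)\le c_0n\rho,\qquad r\le c_0\Lambda,\qquad \Lambda\le n^\kappa V. \tag{3.1}$$
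*Then, with probability at least $0.9$, Algorithm 2 satisfies*
$$\|\widehat\Theta-\Theta\|_F^2+\Lambda\|\widehat P-P\|_F^2\le Cr.$$

For a class of models, let $\mathcal R$ be the infimum of all $x$ for which some estimator satisfies $\mathbb P(\|\widehat\Theta-\Theta\|_F^2>x)\le0.1$ throughout the class.

**Theorem 3.** *If $s(K+\log p)\le cp$, then the class defined by Assumption 1 has*
$$\mathcal R\ge c\,\{(r_{\rm or}+r_{\rm sub})\wedge\Lambda\}.$$
*This holds already for Gaussian models with $\Sigma=I_p$ and $\Sigma_W\succ0$.*

The two theorems give our main conclusion.

**Corollary 4.** *Under the conditions of Theorems 2 and 3, suppose that $\rho=1$ or that $r_{\rm or}\le\rho\,r_{\rm sub}$. Then*
$$\mathcal R\asymp r_{\rm or}+K\bar\tau(N).$$
*The same estimator attains this rate for all sequences $(\tau_i)$ meeting these conditions.*

Because (d) has slack $\kappa$, the case $\rho=1$ covers all confounding of constant strength. It gives (1.3).

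### 3.2 Consequences

**Remark 1 (Three regimes).** Let $\rho=1$.

- If $p\le ns/K$, then $r_{\rm sub}\le KVp/n^2\le r_{\rm or}$. The oracle rate is attained without any knowledge of $\Sigma_E$.
- If $ns/K<p<n^2/K$, the features supply the equivalent of $n^2/p$ observations on $P$.
- If $p\ge n^2/K$, then $r_{\rm sub}=\tau_1+\cdots+\tau_K$. The features no longer help, and Algorithm 1 reduces to principal components.

**Remark 2 (Why the average eigenvalue appears).** Let $K=\rho=1$. Discarding all but $k$ principal components costs squared bias of order $\tau_k$. Estimating the remaining coordinates of $B$ from $G^\top G$ costs variance of order $(\tau_1+\cdots+\tau_k)/N$. Taking $k\asymp N$ gives $\bar\tau(N)$.

This can be polynomially smaller than both $\tau_1$, the bound from principal components alone, and $V/N$, the variance without truncation. For the long-memory spectrum $\tau_i=(m/i)^a$ with $0<a<1$, and for $N\asymp m^{1-a}$, both of these are of order $m^a$. In contrast, $\bar\tau(N)\asymp m^{a^2}$.

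**Remark 3 (The role of $L$).** In the scaling $\Lambda\asymp m$ of BNX, we have $\|L\|_F^2/m\asymp K\rho$. For $p\ge n$, the bound in their Corollary 8 vanishes only if this quantity tends to zero. Our bound improves as it grows.

Neither $L$ nor its size has to be estimated. Indeed, with $\Sigma$ unknown, consistent estimation of the explained variance needs $n=p^{1-o(1)}$ observations [14]. We avoid this barrier because $G^\top G=L^\top\Sigma^2L$ has the same range as $L^\top\Sigma L$.

The next result takes the worst case over all error correlations. It holds for any sequence $m>K$, bounded or not.

**Corollary 5.** *Fix $K$ and put $\Lambda=m/(5K)$. Consider all models that satisfy (a)–(d) and $\max_j\mathrm{Var}(E_j)\le1$. Let $p\to\infty$ with $s\log p\le\sqrt p$. Then*
$$\mathcal R/m\to0\quad\Longleftrightarrow\quad n\rho/\sqrt p\to\infty.$$
*If this holds and $\rho=1$, then, with constants depending on $K$ and $\kappa$,*
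$$\frac{\mathcal R}{m}\asymp\frac{s\log p}{n}+\frac p{n^2}.$$

In this class, therefore, collecting more responses does not lower the required sample size.

### 3.3 Validity of Assumption 1

Part (b) corresponds to the bound on $\|\mathbf XF\|$ in Assumption 2 of BNX. Part (e) only names the spectrum.

Part (c) holds, for a suitable $\kappa$, if the eigenvalues of $BB^\top$ are of order $\Lambda$ and $\|P\Sigma_EP\|=O(\Lambda)$. Under pervasiveness, $\Lambda\asymp m$, and bounded error variances give $\|\Sigma_E\|=O(m)$. **In that case (c) holds for every correlation matrix of the errors.** Part (c) also allows error factors far stronger than the hidden variables.

The second half of (d) says that no $s$ features carry much of the confounding. It need hold for only one representation of the model. Replacing $Z$ by $Z-M^\top X$ changes $\Psi$ to $\Psi+MB$ and leaves $\Theta$ unchanged. Strong confounding of a few features can thus be moved into $\Psi$, provided these features are counted in $s$. This is also why $\Theta$ remains the target: the structural coefficient is still determined only up to such changes.

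## 4 Discussion

Dense confounding can replace assumptions on the error covariance, at the cost $K\bar\tau(N)$. Three limits of this result should be noted.

First, when $\rho\to0$ and $r_{\rm or}/\rho$ dominates, our upper and lower bounds can differ by a factor of up to $1/\rho$. We have not determined the rate in that regime.

Second, our class leaves the error along the rows of $B$ free up to order $\Lambda$, since it cannot be told apart from $B^\top W$. Prior knowledge that $\Sigma_E$ is diagonal, or that $\|\Sigma_E\|\ll\Lambda$, defines a smaller class in which faster rates are possible.

Third, the estimator needs $K$, $s$ and the orders of $\Lambda$ and $\rho$. Its sample splitting is designed for the proof, and we have not studied it numerically. Designs with spiked covariance are not covered.

## Appendix: Proofs

### A.1 Proof of Proposition 1

If $Bw=0$, then $Fw=\Psi w$ has at most $s$ nonzero entries. If $Bw\ne0$, then $ABw$ has more than $2s$, so $Fw$ has more than $s$. This proves the formula for $\ker B$. In any other representation, $\ker B'$ lies in the same set and has dimension $m-K$. Hence $P'=P$, and $\Theta=FP^\perp$ is determined.

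For part 2, write $Av=a_1-a_2$ with $\|a_1\|_0,\|a_2\|_0\le s$ and $a_1\ne0$. Take a unit vector $w\in\ker B$ and a small $t>0$. Put
$$\Psi=ta_1w^\top,\qquad \Psi'=ta_2w^\top,\qquad B'=B+tvw^\top.$$
Then $\Psi+AB=\Psi'+AB'$. The matrix $\Sigma_E'=\Sigma_E+B^\top\Sigma_WB-B'^\top\Sigma_WB'$ is positive definite and gives the same residual covariance, so the Gaussian laws agree. Finally, $\Theta=\Psi$ and $\Theta B'^\top=t^2a_1v^\top\ne0$, whereas $\Theta'B'^\top=0$. ∎

### A.2 Preliminaries

Rescaling $Y$, we take $\Lambda=1$ in Sections A.2–A.6.

Let $a,b$ be linear images of $(X,Z,E)$, and let $\widehat\Sigma_{ab}$ be the average of $ab^\top$ over $n'$ observations. We use four facts.

**(F1)** Suppose $\|\Sigma_a\|\le\alpha^2$, $\|\Sigma_b\|\le\beta^2$ and $\mathrm{tr}\Sigma_a/\alpha^2+\mathrm{tr}\Sigma_b/\beta^2\le d$. For $v\ge1$, with probability at least $1-e^{-v}$,
$$\|\widehat\Sigma_{ab}-\Sigma_{ab}\|\le C\alpha\beta\Big(\sqrt{\frac{d+v}{n'}}+\frac{d+v}{n'}\Big).$$
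This is the sub-Gaussian covariance bound of [13, Theorem 9], applied to $(a/\alpha,b/\beta)$.

**(F2)** $\mathbb E\|\widehat\Sigma_{ab}-\Sigma_{ab}\|_F^2\le C\,\mathrm{tr}\Sigma_a\,\mathrm{tr}\Sigma_b/n'$. This follows from $\mathbb Ea_i^2b_j^2\le C\,\mathrm{Var}(a_i)\mathrm{Var}(b_j)$.

**(F3)** If $\mathbb Ee^{w^\top x}\le e^{w^\top Mw/2}$ for all $w$, then $\|x\|^2\le2\,\mathrm{tr}M+3v\|M\|$ with probability at least $1-e^{-v}$ [9].

**(F4)** If $0\preceq M_1\preceq M_2$ and $\mathrm{rank}(M_1)\le k$, then $\mathrm{tr}M_1\le\sum_{i\le k}\lambda_i(M_2)$.

Define $H=(\Sigma_E+I)^{-1}B^\top\{B(\Sigma_E+I)^{-1}B^\top\}^{-1}$. Assumption (c) gives
$$BH=I_K,\qquad H^\top(\Sigma_E+I)H\preceq\kappa I_K,\qquad \sigma_K^2(B)\ge1/\kappa. \tag{A.1}$$

### A.3 The sparse fit

**Lemma 1.** *Under the conditions of Theorem 2, with probability at least $0.97$, simultaneously for all orthogonal projections $Q$,*
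$$\|\mathsf{HT}(\mathbf YQ)-\Psi Q\|_F^2\le C(r_{\rm or}+c_0\rho\|BQ\|^2).$$
*The constant $C$ does not depend on the choice of $c_0$.*

*Proof.* Write $B^\top Z+E=B^\top\widetilde Z+\widetilde E$, where
$$\widetilde Z=Z+H^\top E,\qquad \widetilde E=(I-B^\top H^\top)E=(I-B^\top H^\top)P^\perp E.$$
By (A.1), $\mathrm{Cov}(\widetilde Z)$ has bounded norm. Also, $\mathrm{Cov}(\widetilde E)$ has norm at most $C\tau_1$ and trace at most $CV$.

Let $\widehat\Sigma=\mathbf X^\top\mathbf X/n_0$. With probability at least $0.97$, every set $I$ of at most $3\bar s$ features satisfies the following three bounds:
$$\frac1{2\kappa}\le\lambda_{\min}(\widehat\Sigma_{II})\le\lambda_{\max}(\widehat\Sigma_{II})\le2\kappa,$$
$$\|(\mathbf X^\top\widetilde{\mathbf Z}/n_0)_{I\cdot}\|_F^2\le Cc_0\rho,\qquad \|(\mathbf X^\top\widetilde{\mathbf E}/n_0)_{I\cdot}\|_F^2\le Cr_{\rm or}.$$
The first follows from (F1) and a union bound. For the second, (F1) bounds the squared deviation of every row from its mean by $C(K+\log p)/n$, and we apply (d) and (3.1). For the third, condition on $\mathbf X$ and apply (F3) with $M=\kappa\widehat\Sigma_{II}\otimes\mathrm{Cov}(\widetilde E)/n_0$ and $v=Cs\log(ep/s)$, followed by a union bound.

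On this event, $\Xi=\mathbf X^\top(\mathbf Y-\mathbf X\Psi)/n_0$ satisfies
$$\eta^2:=\max_{|I|\le3\bar s}\|\Xi_{I\cdot}Q\|_F^2\le C(r_{\rm or}+c_0\rho\|BQ\|^2).$$

Consider one iteration from $M$ to $M^+=\mathcal H(M')$. Let $I$ be the set of kept rows and $S$ the row support of $\Psi$. Every discarded row is no longer than any kept row, so
$$\|M'_{(S\setminus I)\cdot}\|_F^2\le\frac{s}{\bar s-s}\|(M'-\Psi Q)_{(I\setminus S)\cdot}\|_F^2.$$
Therefore $\|M^+-\Psi Q\|_F\le(1+\frac1{8\kappa^2})\|(M'-\Psi Q)_{(I\cup S)\cdot}\|_F$. Moreover,
$$M'-\Psi Q=\Big(I_p-\frac{\widehat\Sigma}{2\kappa}\Big)(M-\Psi Q)+\frac{\Xi Q}{2\kappa}.$$
Restricting to the union of $I$, $S$ and the support of $M$, we obtain
$$\|M^+-\Psi Q\|_F\le\Big(1-\frac1{8\kappa^2}\Big)\|M-\Psi Q\|_F+\eta.$$
Since $\|\Psi Q\|_F^2\le\kappa s\le\kappa n^{\kappa+1}r_{\rm or}$, the claim follows after $C\log n$ iterations. ∎

### A.4 The subspace step

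**Lemma 2.** *Let Assumption 1 hold with $V>0$, and let $c_1$ be small enough. Run Algorithm 1 with a deterministic $\widehat\Psi$, and put*
$$D=\Psi-\widehat\Psi,\qquad N'=\frac{n'^2\rho^2}{p+n'\rho},\qquad \zeta=K\bar\tau(\ell\vee K)+\frac{KV}{n'}+\frac{\|DP^\perp\|_F^2}{\rho}.$$
*Suppose $u\ge1$, $\ell\le c_1N'/u$, $K\le c_1n'$, $\|D\|^2\le c_1\rho$ and $\zeta\le c_1$. With probability at least $1-1/u-e^{-cn'}$, the output satisfies $\|\widehat P-P\|_F^2\le C\zeta$. None of the constants depends on the choice of $c_0$.*

*Proof.* Let $\Delta=DP^\perp$ and $Z'=Z+(BB^\top)^{-1}BD^\top X$. Then
$$R=B^\top Z'+\Delta^\top X+E,\qquad G:=\mathrm{Cov}(X,R)=\Phi B+\Sigma\Delta,$$
where $\Phi=\mathrm{Cov}(X,Z')$. For small $c_1$, the eigenvalues of $\mathrm{Cov}(Z')$ are of order $1$, and those of $\Phi^\top\Phi$ are of order $\rho$. With $\Gamma=\mathrm{Cov}(R)$, it follows that
$$\|G\|^2\le C\rho,\qquad B^\top B\preceq C(\Gamma+\Delta^\top\Delta). \tag{A.2}$$

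*Step 1: the residual covariance.* Put $\nu=\zeta/K$ and
$$\Gamma_\perp=P^\perp\Gamma P^\perp=P^\perp\Sigma_EP^\perp+\Delta^\top\Sigma\Delta.$$
Since $\|\Delta\|_F^2\le K\nu$ and $\bar\tau$ is nonincreasing,
$$\sum_{i\le k}\lambda_i(\Gamma_\perp)\le Ck\nu\quad(k\ge\ell\vee K),\qquad \mathrm{tr}\,\Gamma_\perp\le Cn'\nu. \tag{A.3}$$
Interlacing gives $\lambda_{K+i}(\Gamma)\le\lambda_i(\Gamma_\perp)$. Thus, for $\nu_1=C_1\nu$,
$$\mathrm{tr}\{\Gamma(\Gamma+\nu_1I)^{-1}\}\le K+Cn'/C_1.$$
Take $C_1$ large and apply (F1) to $(\Gamma+\nu_1I)^{-1/2}R$. With probability at least $1-e^{-cn'}$,
$$\tfrac12(\Gamma+xI)\preceq\widehat\Gamma+xI\preceq\tfrac32(\Gamma+xI)\quad\text{for all }x\ge\nu_1. \tag{A.4}$$
Condition on block 1 and assume (A.4). For small $c_1$, we have $\nu_1\le1$.

Suppose first that $\ell<K$. Restricting (A.2) to the range of $P$ gives $\lambda_K(\Gamma)\ge c$. By (A.4),
$$\widehat P\preceq C(\widehat\Gamma+\nu_1I)\preceq C(\Gamma+\nu_1I).$$
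Then (F4) and (A.3) give $\|\widehat P-P\|_F^2=2\,\mathrm{tr}(P^\perp\widehat PP^\perp)\le CK\nu$, as required.

Now let $\ell\ge K$. By interlacing and (A.3), $\lambda_{2\ell+1}(\Gamma)\le C\nu$. Hence (A.4) gives $\|\Pi^\perp\Gamma\Pi^\perp\|\le C\nu$. Using (A.2) and (F4), we get $\|B\Pi^\perp\|_F^2\le C\zeta$. Since $B\Pi P^\perp=-B\Pi^\perp P^\perp$,
$$\|G\Pi P^\perp\|_F^2\le C\rho\zeta. \tag{A.5}$$
The covariance of $P^\perp\Pi R=P^\perp R-P^\perp\Pi^\perp R$ has rank at most $2\ell$ and is dominated by $2\Gamma_\perp+C\nu I$. Therefore
$$\mathrm{tr}\,\mathrm{Cov}(P^\perp\Pi R)\le C\ell\nu. \tag{A.6}$$

*Step 2: $\widehat U$ is well conditioned.* The matrix $J$ is symmetric, has rank at most $2\ell$, and satisfies $\|J\|\le1$ and $\|J\Gamma J\|\le2$.

By (A.1), $\|H^\top(\Gamma+I)H\|\le C$. As $BH=I_K$, Cauchy–Schwarz gives $B(\Gamma+I)^{-1}B^\top\succeq cI_K$. By (A.4), $\sigma_K(BJ)\ge c-\|B\Pi^\perp\|$. Since $\|B\Pi^\perp\|^2\le C\zeta$ and $\|\Delta\|^2\le\rho\zeta$, for small $c_1$ we obtain
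$$\sigma_K^2(GJ)\ge c\rho. \tag{A.7}$$

Take $v=\log(12u)$, and note that $2\ell+v\le5c_1N'\le5c_1n'\rho$. With probability at least $1-e^{-v}$,
$$\|\widehat G_3J\|^2\le C(\rho+p/n').$$
For $p\le n'$, this follows directly from (F1). For $p>n'$, the left side is at most the product of the norms of the sample covariances of $X$ and $JR$. By (F1), these are at most $Cp/n'$ and $C$.

Next write
$$J(\widehat G_2^\top\widehat G_3-G^\top G)J=J(\widehat G_2-G)^\top\widehat G_3J+JG^\top(\widehat G_3-G)J.$$
Given block 3, the first term is the sampling error of the cross-covariance of $JR$ and $J\widehat G_3^\top X$. The second is that of $JG^\top X$ and $JR$. All these vectors have covariance of rank at most $2\ell$. By (F1), with overall probability at least $1-3e^{-v}$, the sum has norm at most
$$C\sqrt{\Big(\rho+\frac p{n'}\Big)\frac{2\ell+v}{n'}}=C\rho\sqrt{\frac{2\ell+v}{N'}}\le C\sqrt{c_1}\,\rho.$$
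The same bound holds for blocks 4 and 5. By the choice of $O$, Weyl's inequality and (A.7), with probability at least $1-1/(2u)$,
$$\sigma_K(\widehat U)\ge\sigma_K(J\widehat U)\ge\sigma_K^2(GJ)-3C\sqrt{c_1}\,\rho\ge c\rho. \tag{A.8}$$

*Step 3: $P^\perp\widehat U$ is small.* Condition on blocks 1–3 and decompose
$$P^\perp\widehat U=P^\perp\Pi G^\top GJO+P^\perp\Pi(\widehat G_4-G)^\top\widehat G_5JO+P^\perp\Pi G^\top(\widehat G_5-G)JO.$$
By (A.2) and (A.5), the first term has squared Frobenius norm at most $C\rho^2\zeta$.

We have $\mathrm{tr}\,\mathrm{Cov}(O^\top JR)\le2K$, so (F2) gives $\mathbb E\|\widehat G_5JO\|_F^2\le CK(\rho+p/n')$. By (F2), (A.5) and (A.6), the other two terms have expected squared Frobenius norm at most
$$C\frac{\ell\nu K}{n'}\Big(\rho+\frac p{n'}\Big)+C\frac{\rho\zeta K}{n'}\le C\rho^2\zeta\,\frac\ell{N'}\le\frac{C\rho^2\zeta}{u}.$$
Markov's inequality gives $\|P^\perp\widehat U\|_F^2\le C\rho^2\zeta$ with probability at least $1-1/(2u)$. The lemma now follows from (A.8) and
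$$\|\widehat P-P\|_F^2=2\|P^\perp\widehat P\|_F^2\le\frac{2\|P^\perp\widehat U\|_F^2}{\sigma_K^2(\widehat U)}.\qquad∎$$

### A.5 Proof of Theorem 2

Fix $c_1$ as in Lemma 2, and choose $c_0$ afterwards. Work on the event of Lemma 1. Let $\delta_t=\|\widehat P_t-P\|\le1$ and $\delta_{T+1}=1$. Let $D_t$ be the error $\Psi-\widehat\Psi$ at the start of round $t$. For $t<T$,
$$D_t=(\Psi-\widehat\Psi_0)\widehat P_{t+1}+\big\{\Psi\widehat P_{t+1}^\perp-\mathsf{HT}(\mathbf Y\widehat P_{t+1}^\perp)\big\}.$$
We have $\|\widehat P_{t+1}P^\perp\|\le\delta_{t+1}$ and $\|B\widehat P_{t+1}^\perp\|\le\sqrt\kappa\,\delta_{t+1}$. Lemma 1 and $r_{\rm or}\le c_0\rho$ therefore give, for every $t\le T$,
$$\|D_t\|_F^2\le Cc_0\rho\le c_1\rho,\qquad \|D_tP^\perp\|_F^2\le C(r_{\rm or}+c_0\rho\,\delta_{t+1}^2). \tag{A.9}$$

Let $\zeta_t$ be the value of $\zeta$ in round $t$. By construction, $\ell_t\vee K\ge ct^{-6}(N\wedge n\rho)$. The function $\bar\tau(k)$ is nonincreasing, while $k\bar\tau(k)$ is nondecreasing and at most $V$. As $K\le s$,
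$$K\bar\tau(\ell_t\vee K)+\frac{KV}{n_t}\le Ct^6\Big(r_{\rm sub}+\frac{KV}{n\rho}\Big)\le Ct^6r.$$
Together with (A.9), this shows that $\zeta_t\le Ct^6r+Cc_0\delta_{t+1}^2$.

Condition (3.1) gives $K^2\le c_0n$. For small $c_0$, it follows that $n$ is large and that $K\le c_1n_t$ for all $t\le T$. Apply Lemma 2 in each round, conditionally on the past, with $u=100t^2$. The total failure probability is at most
$$0.03+\sum_{t\le T}\Big(\frac1{100t^2}+e^{-cn_t}\Big)\le0.1.$$
Outside this event, $\delta_t^2\le C\zeta_t$ for all $t$. This is Lemma 2 when $\zeta_t\le c_1$, and it is trivial otherwise. For small $c_0$, we obtain
$$\zeta_T\le CT^6r+\tfrac12,\qquad \zeta_t\le Ct^6r+\tfrac12\zeta_{t+1}\quad(t<T).$$
Hence $\zeta_1\le Cr+2^{-T}\le Cr$, because $r\ge V/n\ge n^{-\kappa-1}$.

In particular $\zeta_1\le Cc_0\le c_1$, so Lemma 2 gives $\|\widehat P-P\|_F^2\le Cr$. Finally, by Lemma 1 and (b),
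$$\|\widehat\Theta-\Theta\|_F\le\|\mathsf{HT}(\mathbf Y\widehat P^\perp)-\Psi\widehat P^\perp\|_F+\|\Psi\|\,\|\widehat P-P\|_F\le C\sqrt r.\qquad∎$$

### A.6 Proof of Theorem 3

Multiplying all the $\tau_i$ by a number below one shrinks the class and scales both rates. We may thus assume $0<r_{\rm or}+r_{\rm sub}\le1$. Throughout, $X\sim N(0,I_p)$, and $\alpha$ is a small absolute constant.

**The term $r_{\rm sub}$.** We move $B$ while keeping $B^\top B+\Sigma_E$ fixed.

*Construction.* Let $q=N\wedge(m-K)$, and draw $\omega$ uniformly from $\{-1,1\}^{K\times q}$. Call $\omega$ good if $\|\omega\|\le C\sqrt N$. By the standard norm bound for sign matrices, this has probability at least $0.99$.

For good $\omega$, let $\beta\in\mathbb R^{K\times(m-K)}$ be $\sqrt{\alpha/N}\,\omega$ padded with zeros. Otherwise let $\beta=0$. For small $\alpha$, we have $\|\beta\|\le1/2$. Put
$$g=\mathrm{diag}(\tau_1/2,\dots,\tau_{m-K}/2),\qquad \Gamma=\mathrm{diag}(4I_K,g),\qquad b=(\tfrac12I_K,\ \beta),$$
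$$B=b\Gamma^{1/2}=(I_K,\ \gamma),\qquad \gamma=\beta g^{1/2},\qquad \Sigma_E=\Gamma-B^\top B.$$
Since $\|b\|^2\le1/2$, the matrix $\Sigma_E$ is positive semidefinite. Also, $\|\gamma\|_F^2\le\alpha r_{\rm sub}\le1$.

Let the first $K$ rows of $\Psi$ be $(I_K,0)$, and let the others vanish. Independently of $\omega$, draw $A$ with independent $N(0,\rho/(2p))$ entries. Take $Z=A^\top X+W$ with independent $W\sim N(0,(1-\rho/2)I_K)$, and take $E\sim N(0,\Sigma_E)$.

*Membership in the class.* By (F1) and (F3), with probability at least $0.99$,
$$\tfrac\rho4I_K\preceq A^\top A\preceq\rho I_K,\qquad \max_j\|A_{j\cdot}\|^2\le C\rho(K+\log p)/p.$$
Then (a) and (d) hold, since $s(K+\log p)\le cp$. Part (b) is immediate.

For (c), note that $\|B\|^2\le2$. The matrix $H_0=(I_K,0)^\top$ satisfies $BH_0=I_K$ and $H_0^\top(\Sigma_E+I)H_0=4I_K$. By Cauchy–Schwarz, $B(\Sigma_E+I)^{-1}B^\top\succeq I_K/4$.

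For (e), every $v\in\ker B$ has the form $(-\gamma w,w)$, and
$$v^\top\Sigma_Ev=4\|\beta g^{1/2}w\|^2+\|g^{1/2}w\|^2\le\sum_i\tau_iw_i^2.$$
As $\|v\|\ge\|w\|$, the Courant–Fischer theorem gives (e).

*Indistinguishability.* Let $\mathbb Q_\omega$ be the law of all $n$ observations, with $A$ integrated out. Here $\mathbf X$ denotes the full design. Let $t_1,\dots,t_n\ge-1/2$ be the eigenvalues of $\frac\rho2(\mathbf X\mathbf X^\top/p-I_n)$.

Given $\mathbf X$, rotate the observations into the corresponding eigenbasis. The rows of $\mathbf Y-\mathbf X\Psi$ become independent centered Gaussian vectors with covariances
$$\Gamma^{1/2}(I+t_ib^\top b)\Gamma^{1/2}.$$
The middle factors have eigenvalues at least $3/4$. For two such covariance matrices, the Gaussian Kullback–Leibler divergence is at most their squared Frobenius distance. Thus, for good $\omega,\omega'$ that differ in one entry,
$$\mathrm{KL}(\mathbb Q_\omega\,\|\,\mathbb Q_{\omega'})\le\|b^\top b-b'^\top b'\|_F^2\ \mathbb E\sum_it_i^2\le\frac{8\alpha}N\cdot\frac{\rho^2n(n+1)}{4p}\le4\alpha.$$
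For small $\alpha$, their total variation distance is at most $0.01$.

We now use Assouad's argument. Averaged over all $\omega$, the distance caused by flipping a given entry is at most $0.03$. Any estimator $\widehat\omega$ therefore gets each entry wrong with probability at least $0.48$. Let $\phi\in[0,1]$ be the fraction of wrong entries, with weight $\tau_i$ on column $i$. Then $\mathbb E\phi\ge0.48$, so $\mathbb P(\phi\ge1/4)\ge0.3$.

*Separation.* The first $K$ rows of $\Psi-\Theta$ equal
$$(M_1,M_2)=(I+\gamma\gamma^\top)^{-1}(I,\gamma).$$
For two members of the family, $M_1(\gamma-\gamma')=(M_2-M_2')-(M_1-M_1')\gamma'$. Hence $\|\gamma-\gamma'\|_F\le4\|\Theta-\Theta'\|_F$.

Given any estimator $\widehat\Theta$, choose the good $\widehat\omega$ whose $\Theta$ is closest to it. If $\omega$ is good, then
$$64\|\widehat\Theta-\Theta\|_F^2\ge\|\gamma_{\widehat\omega}-\gamma_\omega\|_F^2=2\alpha\phi\,r_{\rm sub}.$$
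With probability at least $0.28$, the model belongs to the class, $\omega$ is good, and $\phi\ge1/4$. Therefore $\mathcal R\ge c\,r_{\rm sub}$.

**The term $r_{\rm or}$.** Fix an admissible $A$ as above. Take $B=(I_K,0)$, $\Sigma_E=\mathrm{diag}(0_K,\tau_1,\dots,\tau_{m-K})$ and $\Psi=\Theta=(0,M)$.

First let $M_{ji}=\pm\sqrt{\alpha\tau_i/n}$ for $j\le s$, with all other rows zero. Flipping one sign gives divergence at most $2\alpha$. The same Assouad argument yields $\mathcal R\ge csV/n$.

Next let only the first column of $M$ be nonzero. By the sparse packing lemma used in [21], there are $\exp\{cs\log(p/s)\}$ vectors in $\{0,\pm a\}^p$ with $s$ nonzero entries and mutual squared distances at least $csa^2$. Their divergences are at most $2nsa^2/\tau_1$. With $a^2=c\tau_1\log(p/s)/n$, Fano's inequality yields $\mathcal R\ge cs\tau_1\log(ep/s)/n$.

In both families, $\|M\|_F^2\le r_{\rm or}\le1$, so (b) holds. Taking the largest of the three lower bounds completes the proof. ∎

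### A.7 Proof of Corollary 5

For a model in the class, take $\tau_1=m$ and $\tau_i=\lambda_i(P^\perp\Sigma_EP^\perp)$ for $i\ge2$. Then $m\le V\le2m$, and
$$\frac rm\le C\Big(\frac{s\log p}{n\rho}+\frac{Kp}{n^2\rho^2}\Big).$$
If $n\rho/\sqrt p\to\infty$, the right side tends to zero and (3.1) eventually holds. Algorithm 2 does not depend on $(\tau_i)$, so Theorem 2 gives the upper bound uniformly over the class.

For the lower bound, apply Theorem 3 with $\tau_1=\Lambda$ and all other $\tau_i=0$. Every error covariance in its proof is dominated by $\Lambda\,\mathrm{diag}(4I_K,1,0,\dots,0)$, whose trace is at most $m$. Rotate the responses so that this matrix has constant diagonal. The rotation preserves Assumption 1 and the loss, and it makes every error variance at most one. Finally, $r_{\rm or}\asymp ms\log p/n$ and $r_{\rm sub}\asymp m\{1\wedge p/(n^2\rho^2)\}$. ∎
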